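\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,geometry}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Simultaneity and Group Size in Dynamic Binary Outcome Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\singlespacing\noindent
The binary outcomes of the members of a group can move together because of simultaneity, state dependence or correlated heterogeneity. We ask how long a panel must be to separate the three in the dynamic Schmidt-Strauss model with $n$ members and unrestricted fixed effects. Three periods identify state dependence for every $n$. We show that no fixed number of periods identifies simultaneity. For almost all parameter values at least $n+2$ periods are needed. For large $n$, $n+\lceil\log_2 n\rceil+2$ periods identify all the parameters for an open and dense set of distributions of the fixed effects. About $2n$ periods allow estimation at the parametric rate whenever the fixed effects have a density, and about $4n$ periods give identification for every distribution. If only one interaction is common across groups and all others are group specific, the required length is exactly $2^n$.
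\end{abstract}

\section{Introduction}

Economists often observe binary outcomes for several agents who interact, such as the members of a household, the students in a class or the firms in a market. The simultaneous logit model of \citet{SS}, like the log-linear model of \citet{NP}, lets each outcome follow a logit conditional on the others. Its simultaneity parameters are hard to interpret in a cross section, since they also pick up whatever unobserved traits the agents share.

Panel data can control for such traits, and in dynamic logit models very short panels are usually enough. Three periods after the initial condition deliver restrictions that are free of the fixed effects in the binary model \citep{HW}, in the multinomial model with any number of alternatives \citep{Magnac,DHW26}, and in a model of link formation among any number of agents \citep{DGS}.

Simultaneity has proved more difficult. For two outcomes, \citet{HK} showed that conditional likelihood recovers the coefficients on the lagged outcomes but loses the simultaneity parameter. \citet{HHKW} showed that it does so at every panel length. They then counted moment conditions numerically. They found some that involve the simultaneity parameter with four periods and none with three, and they conjectured that three periods do not identify it. This leaves open whether simultaneity simply costs one extra period, or whether the cost depends on how many agents interact.

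This paper shows that the required panel length is linear in the size of the group. With $n$ members and at most $n+1$ periods, the identified set for the simultaneity parameters typically contains an open ball. With about $\log_2 n$ additional periods it is typically a single point. The threshold for generic identification is therefore $n+O(\log n)$. A panel about four times as long gives point identification under every distribution of the fixed effects. These positive results rely on the restrictions that the model places on the whole pattern of interactions. If one interaction is common and all others, including those of higher order, are group specific, the threshold is exactly $2^n$.

Our method builds on the literature on functional differencing \citep{Bonhomme,HW}. That dynamic logit models reveal averages of the probabilities of staying in a state is central to \citet{AC} and \citet{Dano}, and \citet{DGK} connect these models to the truncated moment problem. The step from linear independence of the choice probabilities to a failure of identification follows \citet{Chamberlain} and \citet{BDG}. Our estimator uses multiplication operators compressed to a finite dimensional space, a device from the study of moment problems and cubature \citep{CF,DST}. Panel lengths that grow with the dimension of the fixed effects arise in static models with heterogeneous time trends \citep{DHW25}. The source of the growth is different here, since the static version of our model is identified with two periods for every $n$. The main new step is to show that products of slightly more than $n$ staying probabilities almost fill a space of rational functions that contains them.

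Section \ref{sec:model} introduces the model and states the main theorem. Section \ref{sec:short} treats short panels, and Section \ref{sec:long} treats panels of linear length. Section \ref{sec:het} allows for group specific interactions, and Section \ref{sec:conc} concludes. The Appendix contains the construction on which Section \ref{sec:long} rests.

\section{The Dynamic Schmidt-Strauss Model for Groups}\label{sec:model}

\subsection{Model and Main Result}

A group has $n\ge2$ members. Its state in period $t$ is $y_t\in\Y=\{0,1\}^n$, and we observe $(y_0,\dots,y_T)$ for a random sample of $G$ groups. The fixed effects are $\alpha\in\R^n$. Conditional on $\alpha$ and the past,
\begin{equation}\label{eq:model}
P(y_t=y\mid y_{t-1},\dots,y_0,\alpha)\ \propto\ \exp\Big(y'\alpha+y'\Gamma y_{t-1}+\sum_{i<j}\rho_{ij}y_iy_j\Big).
\end{equation}
Given the current outcomes of the others, the outcome of member $i$ thus follows a logit with index $\alpha_i+\sum_j\gamma_{ij}y_{j,t-1}+\sum_{j\ne i}\rho_{ij}y_{j,t}$, where $\rho_{ji}=\rho_{ij}$. For $n=2$ this is the specification with unrestricted fixed effects in Section 5 of \citet{HHKW}.

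Let $\theta=(\Gamma,\rho)$, and let $F$ be the joint distribution of $(y_0,\alpha)$. We say that $\theta$ is \emph{identified} at $(\theta,F)$ if no pair $(\tilde\theta,\tilde F)$ with $\tilde\theta\neq\theta$ gives the same distribution of $(y_0,\dots,y_T)$. The alternative $(\tilde\theta,\tilde F)$ is never restricted. ``Almost every'' refers to Lebesgue measure, and distributions carry the topology of weak convergence. Throughout, $b=\lceil\log_2 n\rceil$.

\begin{theorem}\label{thm:main}
The following statements hold for almost every $\theta$. Part (a) holds for all $n\ge2$, and parts (b)--(d) hold for all $n\ge300$.
\begin{enumerate}
\item[(a)] If $T\le n+1$ and $\alpha$ has a density, then $(\Gamma,\tilde\rho)$ is consistent with the distribution of the data for every $\tilde\rho$ in a neighborhood of $\rho$.
\item[(b)] If $T\ge n+b+2$, then $\theta$ is identified for all $F$ in an open and dense set.
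\item[(c)] If $T\ge 2n+2b+3$ and $\alpha$ has a density, then $\theta$ is identified and can be estimated at rate $\sqrt G$.
\item[(d)] If $T\ge 4n+12b+3$, then $\theta$ is identified for every $F$.
\end{enumerate}
\end{theorem}

Distributions with a density are dense. The shortest panel for which the conclusion of (b) holds therefore has between $n+2$ and $n+2+\lceil\log_2n\rceil$ periods. Section \ref{sec:family} gives versions of (b) and (c) for $n\ge24$, and Section \ref{sec:het} gives an upper bound for all $n$.

\subsection{What the Data Reveal}

Let $e_i$ be the $i$th unit vector, $a_i=\exp(\alpha_i)$ and $a^y=\prod_ia_i^{y_i}$. For $s,y\in\Y$ define
\begin{equation}\label{eq:u}
u_y=a^y\exp\Big(\sum_{i<j}\rho_{ij}y_iy_j\Big)
\end{equation}
and
\[
K_{sy}=\exp(y'\Gamma s),\qquad D_s=\sum_{y}K_{sy}u_y,\qquad r_s=\frac{u_s}{D_s}.
\]
The probability of a move from $s$ to $y$ is $K_{sy}u_y/D_s$. In particular, $K_{ss}r_s$ is the probability of staying in $s$. The simultaneity parameters satisfy
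\begin{equation}\label{eq:odds}
u_0\,u_{e_i+e_j}=\exp(\rho_{ij})\,u_{e_i}u_{e_j}.
\end{equation}
The probability of a sequence is
\begin{equation}\label{eq:path}
P(y_1,\dots,y_T\mid y_0,\alpha)=\Big(\prod_{t=1}^TK_{y_{t-1}y_t}\Big)\frac{u_{y_T}}{D_{y_0}}\prod_{t=1}^{T-1}r_{y_t}.
\end{equation}
Exchanging $y_1$ and $y_2$ when $T=3$ changes only the first factor. Writing $P(\cdot,\cdot,\cdot)$ for the distribution of $(y_1,y_2,y_3)$ given $y_0$, we obtain the usual conditional likelihood formula
\begin{equation}\label{eq:gamma}
\exp(\gamma_{ij})=\frac{P(0,e_j,e_i)\,P(e_j,0,0)}{P(e_j,0,e_i)\,P(0,e_j,0)}.
\end{equation}
Hence $\Gamma$ is always identified when $T\ge3$, and we hold it fixed when comparing alternatives.

It is useful to regard $u=(u_y)$ as a free vector at first. Let $V_m$ be the space of rational functions of $u$ spanned by the products $\ell(u)r^M$, where $\ell$ is a linear form and $r^M=\prod_sr_s^{M_s}$ is a monomial of degree at most $m$. This space depends only on $\Gamma$. A function of $u$ \emph{evaluated at $\rho$} is the function of $\alpha$ obtained by substituting (\ref{eq:u}). It \emph{vanishes at $\rho$} if the result is zero for all $\alpha$.

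\begin{lemma}\label{lem:data}
As functions of $u$, the probabilities (\ref{eq:path}) span $V_{T-1}/D_{y_0}$. Given $\Gamma$, the distribution of the data therefore determines $E[\phi/D_{y_0}\mid y_0]$ for every $\phi\in V_{T-1}$. In particular, it determines the expectation of every polynomial in $r$ of degree at most $T-1$.
\end{lemma}

\begin{proof}
Equation (\ref{eq:path}) gives all $u_yr^M/D_{y_0}$ with $r^M$ of degree exactly $T-1$. The identity $u_y=D_yr_y$ expresses a term of lower degree through terms of the next higher degree. For the last claim take $\ell=D_{y_0}$.
\end{proof}

We use two kinds of standard facts. First, if finitely many of the products $u_yr^M$ are linearly independent functions of $\alpha$ at one parameter value, they are independent at almost every value. Indeed, after clearing denominators, some minor of their coefficient matrix is a nonzero polynomial in the exponentiated parameters. The same holds if only $\rho$ varies.

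Second, we use the dimension theory of semialgebraic sets \citep[Chapters 2 and 9]{BCR}, always in exponentiated coordinates for $\theta$ and $\alpha$. Sets defined by polynomial conditions and quantifiers are semialgebraic, which justifies our uses of Fubini's theorem. Projection does not increase dimension. A semialgebraic subset of a vector space with less than full dimension lies in the zero set of a nonzero polynomial. Finally, for a continuous semialgebraic map $X\to\R^l$, $\dim X$ is at most $l$ plus the largest dimension of a fiber, and almost every fiber has dimension at most $\dim X-l$. A set of negative dimension is empty.

\section{Failure of Identification in Short Panels}\label{sec:short}

A moment condition that is specific to one value of $\rho$ corresponds to a nonzero element of $V_{T-1}$ that vanishes at that value. We first show that identification fails if there is no such element, and then give a condition that rules one out. The two lemmas use only that $u$ is positive, continuous in $\rho$ and polynomial in the exponentiated fixed effects. They will therefore also apply in Section \ref{sec:het}.

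\begin{lemma}\label{lem:nonid}
Suppose that no nonzero element of $V_{T-1}$ vanishes at $\rho$, and that $\alpha$ has a density. Then every $\tilde\rho$ near $\rho$ is consistent with the distribution of the data.
\end{lemma}

\begin{proof}
Fix a $y_0$ of positive probability, and let $\mu$ be the conditional distribution of $\alpha$. Choose probabilities (\ref{eq:path}) that form a basis of $V_{T-1}/D_{y_0}$, and let $v(\alpha,\tilde\rho)$ be the vector of these, evaluated at $\tilde\rho$. The entries of $v(\cdot,\rho)$ are linearly independent analytic functions. The matrix $\Omega(\tilde\rho)=\int v(\alpha,\tilde\rho)v(\alpha,\tilde\rho)'d\mu$ is thus nonsingular at $\rho$, and by continuity near $\rho$. Put
\[
c=\Omega(\tilde\rho)^{-1}\int\big(v(\alpha,\rho)-v(\alpha,\tilde\rho)\big)d\mu,\qquad d\tilde\mu=\big(1+c'v(\alpha,\tilde\rho)\big)d\mu .
\]
Since $v$ is bounded and $c\to0$ as $\tilde\rho\to\rho$, the measure $\tilde\mu$ is positive for $\tilde\rho$ near $\rho$. By construction $\int v(\alpha,\tilde\rho)d\tilde\mu=\int v(\alpha,\rho)d\mu$. Every probability (\ref{eq:path}) is a combination of the entries of $v$ with coefficients that depend only on $\Gamma$ and $y_0$, so all of them are matched. Summing over sequences shows that $\tilde\mu$ has mass one. Repeat this for each $y_0$.
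\end{proof}

For $S\subset\Y$, call a complex vector $a$ an \emph{$S$-point} if the $D_s$ with $s\in S$ vanish at $a$ and have linearly independent gradients there, while the other $D_s$ and all the $u_y$ are nonzero.

\begin{lemma}\label{lem:poles}
Fix $\theta$. Suppose that, for each $S$ with $|S|\le m$, every linear form in $u$ that vanishes at all $S$-points is a linear combination of $\{D_s:s\in S\}$. Then no nonzero element of $V_m$ vanishes at $\rho$.
\end{lemma}

\begin{proof}
Suppose that $\phi=\sum_M\ell_M(u)r^M$ is nonzero and vanishes at $\rho$. Being rational in $a$, it then vanishes for complex $a$ as well. Let $S(M)=\{s:M_s>0\}$. If $\ell_M$ is a combination of $\{D_s:s\in S(M)\}$, then $D_sr_s=u_s$ allows us to replace $\ell_Mr^M$ by terms of lower degree. Working down from degree $m$, we may assume that no nonzero $\ell_M$ is such a combination.

Take $M$ of largest degree with $\ell_M\ne0$, and let $S=S(M)$. Near an $S$-point, the $D_s$ with $s\in S$ are part of a system of analytic coordinates. Expand $\phi$ as a Laurent series in these coordinates. The term $\ell_{\tilde M}r^{\tilde M}$ contributes to the coefficient of $\prod_{s\in S}D_s^{-M_s}$ only if $\tilde M_s\ge M_s$ for all $s\in S$. By the choice of $M$ this forces $\tilde M=M$. The coefficient is therefore $\ell_M(u)\prod_su_s^{M_s}$, evaluated at the point, and it must be zero. So $\ell_M$ vanishes at all $S$-points, which is a contradiction.
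\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\gamma_i'$ be row $i$ of $\Gamma$. For almost every $\Gamma$,
\begin{equation}\label{eq:distinct}
\text{for each $i$, the $2^n$ numbers $x_{is}=-\exp(-\gamma_i's)$, $s\in\Y$, are distinct.}
\end{equation}
Fix such a $\Gamma$. We verify the condition of Lemma \ref{lem:poles} for $m=n$ at $\rho=0$. A basis of $V_{T-1}\subset V_n$ then remains linearly independent when evaluated at $\rho=0$, and hence at almost every $\rho$, so that Lemma \ref{lem:nonid} applies.

At $\rho=0$, the linear forms in $u$ are the polynomials of degree at most one in each $a_i$, and $D_s$ is proportional to $P_s=\prod_{i=1}^n(a_i-x_{is})$. The case $S=\emptyset$ is immediate. Otherwise, each injective map $\iota:S\to\{1,\dots,n\}$ defines an affine subspace
\[
W_\iota=\{a:\ a_{\iota(s)}=x_{\iota(s),s}\text{ for all }s\in S\}.
\]
By (\ref{eq:distinct}), the $S$-points are dense in $W_\iota$. It remains to show that, for $1\le|S|\le n$, a polynomial $\ell$ of degree at most one in each variable that vanishes on every $W_\iota$ is a combination of $\{P_s:s\in S\}$. We prove this by induction on the number of variables, for any array $(x_{is})$ whose entries are distinct for each $i$.

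If $S=\{s\}$, then $\ell$ is divisible by every $a_i-x_{is}$, so it is a multiple of $P_s$. Now let $|S|\ge2$ and $P_s^-=\prod_{i<n}(a_i-x_{is})$. These polynomials are linearly independent. Indeed, since $|S|-1\le n-1$, for each $s$ there is a point at which all of them vanish except $P_s^-$. By the induction hypothesis, the restriction of $\ell$ to $a_n=x_{ns}$ is a combination of $\{P^-_{z}:z\in S\setminus\{s\}\}$. As $\ell$ is affine in $a_n$, two such restrictions determine it. Hence $\ell=\sum_{s\in S}c_s(a_n)P_s^-$ with affine functions $c_s$. Linear independence now gives $c_s(x_{ns})=0$, so each $c_s(a_n)P_s^-$ is a multiple of $P_s$.
\end{proof}

The proof covers $\rho=0$ whenever (\ref{eq:distinct}) holds. With $T\le n+1$, the data thus cannot establish even the absence of simultaneity. For $n=2$, part (a) confirms the conjecture of \citet{HHKW} for almost all parameter values in the model without covariates.

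\section{Identification in Panels of Linear Length}\label{sec:long}

\subsection{A Large Family of Products of Staying Probabilities}\label{sec:family}

The argument above stops at degree $n$ because more than $n$ denominators typically have no common zero. The next lemma, proved in the Appendix, shows how quickly the situation changes beyond that degree.

\begin{lemma}\label{lem:key}
Let $n\ge24$, $k\ge1$ and $p\ge2$ be integers such that
\begin{equation}\label{eq:bits}
n_0:=2+2\lceil\log_2k\rceil+\big(\lceil n/k\rceil+1\big)b+p\ \le\ n .
\end{equation}
There are a set $\mathcal S$ of states whose last $n-n_0$ entries are zero, and monomials $f_1,\dots,f_d$, each a product of $n+k$ distinct $r_s$ with $s\in\mathcal S$, such that
\begin{enumerate}
\item[(i)] $2n^2\le d\le|\mathcal S|^n$ and $\bar d:=(|\mathcal S|+2)^n<(1+2^{-p})\,d$;
\item[(ii)] for almost every $\theta$, the $f_1,\dots,f_d$ are linearly independent functions of $\alpha$.
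\end{enumerate}
\end{lemma}

To see the role of $\bar d$, let $A$ be the span of $f_1,\dots,f_d$. Let $\mathcal E_l$ be the space of functions $Q(a)/\prod_{s\in\mathcal S}D_s$, where $Q$ is a polynomial of degree at most $l$ in each $a_i$. It has dimension $(l+1)^n$. Each $u_y$ and each $D_s$ has degree at most one in each $a_i$. At \emph{every} parameter value we therefore have
\begin{equation}\label{eq:ambient}
A\subset\mathcal E_{|\mathcal S|},\qquad \sum_{y\in\Y}u_yA\subset\mathcal E_{|\mathcal S|+1},\qquad \dim\mathcal E_{|\mathcal S|+1}=\bar d .
\end{equation}
The lemma thus says that multiplication by the $u_y$ hardly enlarges $A$.

For $n\ge300$ we use two choices of $(k,p)$. Write $\nu=\lceil\log_2k\rceil$, which is at most $b$ in both cases.

\emph{Choice 1: $k=b+1$ and $p=2$.} Condition (\ref{eq:bits}) holds if $n\ge(b+1)(2b+2\nu+4)$. The right side is $300$ for $b=9$, and it is at most $4(b+1)^2\le2^{b-1}<n$ for $b\ge10$.

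\emph{Choice 2: $k=3b$ and $p=\lceil n/2\rceil$.} Here $n_0+b+1\le 5n/6+5b+4\le n$. The states in $\mathcal S$ therefore end in at least $b+1$ zeros.

We prove parts (b) and (c) for any $k$ that satisfies (\ref{eq:bits}) with $p=2$, under the conditions $T\ge n+k+1$ and $T\ge2(n+k)+1$, respectively. Choice 1 gives the statements in the theorem. For every $n\ge24$ one may take $k=n$. For $n=32$ one may take $k=11$, so the threshold for generic identification lies between 34 and 44 periods.

\subsection{Generic Distributions of the Fixed Effects}

We show that each false value of $\rho$ implies more restrictions on the data than there are simultaneity parameters.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\theta$ satisfy Lemma \ref{lem:key}(ii) with $p=2$, and let $T\ge n+k+1$. Let $\Lambda(\tilde\rho)$ be the linear span, as $\alpha$ varies, of the vectors of probabilities (\ref{eq:path}) at $(\Gamma,\tilde\rho)$ and $y_0=0$.

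Fix any $\tilde\rho\ne\rho$, and let $c$ be the codimension of $\Lambda(\rho)\cap\Lambda(\tilde\rho)$ in $\Lambda(\rho)$. This is the dimension of the space of linear functionals that annihilate $\Lambda(\tilde\rho)$, after restriction to $\Lambda(\rho)$. By Lemma \ref{lem:data}, it equals the dimension of
\[
\mathcal I=\{\phi\text{ evaluated at }\rho:\ \phi\in V_{T-1}\text{ vanishes at }\tilde\rho\}.
\]
Choose $i,j$ with $\tilde\rho_{ij}\ne\rho_{ij}$. For $(w_0,w_1)\in A\times A$, consider the following elements of $V_{T-1}$:
\[
\phi_1=u_{e_i}w_0-u_0w_1,\qquad \phi_2=u_{e_i+e_j}w_0-\exp(\tilde\rho_{ij})\,u_{e_j}w_1 .
\]
By (\ref{eq:ambient}), the pairs for which $\phi_1$ vanishes at $\tilde\rho$ form a space of dimension at least $2d-\bar d>3d/4$. For these pairs $\phi_2$ vanishes at $\tilde\rho$ too, because there $\phi_2=\exp(\tilde\rho_{ij})a_j\phi_1$. At $\rho$, on the other hand,
\[
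\phi_2-\exp(\tilde\rho_{ij})a_j\phi_1=\big(\exp(\rho_{ij})-\exp(\tilde\rho_{ij})\big)a_ia_jw_0 .
\]
If $\phi_1$ and $\phi_2$ both vanish at $\rho$, then so do $w_0$ and $w_1$, and Lemma \ref{lem:key}(ii) gives $w_0=w_1=0$. The space of pairs therefore maps injectively into $\mathcal I\times\mathcal I$. It follows that
\[
c>3d/8>n(n-1)/2\qquad\text{for every }\tilde\rho\ne\rho .
\]

The set of $(\tilde\rho,x)$ with $\tilde\rho\ne\rho$ and $x\in\Lambda(\rho)\cap\Lambda(\tilde\rho)$ is semialgebraic. By the last display, its dimension is less than $\dim\Lambda(\rho)$. Hence there is a nonzero polynomial $Q$ on $\Lambda(\rho)$ that vanishes on all these intersections.

Let $x(F)\in\Lambda(\rho)$ be the vector of probabilities $P(y_0=0,y_1,\dots,y_T)$ under $(\theta,F)$. An observationally equivalent pair has the same $\Gamma$, and its $\tilde\rho$ satisfies $x(F)\in\Lambda(\tilde\rho)$. So $\theta$ is identified whenever $Q(x(F))\ne0$. This set of $F$ is open because $x(F)$ is continuous. The attainable vectors $x(F)$ form a convex set that contains zero and spans $\Lambda(\rho)$, so $Q(x(F_1))\ne0$ for some $F_1$. For any $F$, the polynomial $\epsilon\mapsto Q(x((1-\epsilon)F+\epsilon F_1))$ then has finitely many zeros. The set is therefore dense.
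\end{proof}

\subsection{A Formula for $\rho$ and Estimation}

A panel twice as long reveals the second moments of $f=(f_1,\dots,f_d)'$. The parameter $\exp(\rho_{ij})$ is then a generalized eigenvalue of two known matrices, and it is singled out by having multiplicity greater than $d/2$.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $\theta$ satisfy Lemma \ref{lem:key}(ii) with $p=2$, and let $T\ge2(n+k)+1$. Condition on a $y_0$ of positive probability, and put $\pi_y=u_y/D_{y_0}$. By Lemma \ref{lem:data}, the data determine
\[
H=E[ff'],\qquad H_y=E[\pi_yff'],\quad y\in\Y .
\]
These matrices are positive definite because $\alpha$ has a density. Define
\[
B_1=H_0H^{-1}H_{e_i+e_j},\qquad B_2=H_{e_i}H^{-1}H_{e_j}.
\]
We claim that every $(\tilde\theta,\tilde F)$ that generates the distribution of the data satisfies
\begin{equation}\label{eq:rank}
\operatorname{rank}\big(B_1-\exp(\tilde\rho_{ij})B_2\big)<d/2 .
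\end{equation}

Take expectations under $(\tilde\theta,\tilde F)$, and let $\varepsilon_y=\pi_yf-H_yH^{-1}f$ be the residual from projecting $\pi_yf$ on $f$. By (\ref{eq:ambient}), the entries of $f$ and of all the $\pi_yf$ lie in $\mathcal E_{|\mathcal S|+1}/D_{y_0}$. As random variables they span at most $\bar d$ dimensions. The entries of $f$ span $d$ of these, since $H$ is nonsingular. Therefore
\[
E[\varepsilon_y\varepsilon_s']=E[\pi_y\pi_sff']-H_yH^{-1}H_s
\]
has rank at most $\bar d-d<d/4$. By (\ref{eq:odds}), $\pi_0\pi_{e_i+e_j}=\exp(\tilde\rho_{ij})\pi_{e_i}\pi_{e_j}$, and so
\[
B_1-\exp(\tilde\rho_{ij})B_2=\exp(\tilde\rho_{ij})E[\varepsilon_{e_i}\varepsilon_{e_j}']-E[\varepsilon_0\varepsilon_{e_i+e_j}'].
\]
This proves (\ref{eq:rank}). If two different values of $\tilde\rho_{ij}$ satisfied it, the nonsingular matrix $B_2$ would have rank below $d$. Hence $\rho_{ij}$ is identified.

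By (\ref{eq:gamma}) and the proof of Lemma \ref{lem:data}, $\Gamma$, $B_1$ and $B_2$ are smooth functions of the probabilities of the sequences. Inserting sample frequencies gives $\sqrt G$-consistent estimators $\hat\Gamma$, $\hat B_1$ and $\hat B_2$. Let $\sigma_l$ denote the $l$th largest singular value, let $\kappa=\lceil d/2\rceil$, and define
\[
\hat\lambda\in\arg\min_{\lambda\in\R}\ \sigma_\kappa(\hat B_1-\lambda\hat B_2).
\]
Write $\lambda_0=\exp(\rho_{ij})$. Weyl's inequality $\sigma_{2\kappa-1}(X+Y)\le\sigma_\kappa(X)+\sigma_\kappa(Y)$ gives
\[
|\lambda-\lambda_0|\,\sigma_d(\hat B_2)\le\sigma_\kappa(\hat B_1-\lambda\hat B_2)+\sigma_\kappa(\hat B_1-\lambda_0\hat B_2).
\]
A minimizer thus exists when $\hat B_2$ is nonsingular. Since $\sigma_\kappa(B_1-\lambda_0B_2)=0$ by (\ref{eq:rank}),
\[
|\hat\lambda-\lambda_0|\,\sigma_d(\hat B_2)\le2\big\|(\hat B_1-B_1)-\lambda_0(\hat B_2-B_2)\big\|=O_p(G^{-1/2}).
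\]
As $\sigma_d(B_2)>0$, the estimator $\log\hat\lambda$ is $\sqrt G$-consistent for $\rho_{ij}$.
\end{proof}

\subsection{Arbitrary Distributions of the Fixed Effects}

If $\alpha$ is discrete or concentrated on a surface, $H$ can be singular. For such cases we construct polynomials in $r$ that reproduce $u$ up to a scale factor that is nonzero at a prescribed point. For $I\subset\{1,\dots,n\}$, let $\Y_I$ be the set of states that are zero outside $I$.

\begin{lemma}\label{lem:local}
Let $n\ge300$ and $m=n+3b$. For almost every $\theta$ the following holds. For every $I$ with $|I|\le\lceil n/2\rceil$ and every $\alpha^\circ\in\R^n$, there are polynomials $w^I_y(r)$, $y\in\Y_I$, of degree $m$ such that $w_y^I=a^yw_0^I$ for all $\alpha$, and $w_0^I\ne0$ at $\alpha^\circ$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:key} with Choice 2, and fix $I$. For $g\in\mathcal E_{|\mathcal S|-1}$ we have $a^yg\in\mathcal E_{|\mathcal S|}$, and $A$ has codimension at most $\bar d-d$ in that space. Requiring $a^yg\in A$ for all $y\in\Y_I$ therefore imposes at most $2^p(\bar d-d)<d\le\dim\mathcal E_{|\mathcal S|-1}$ linear conditions. So there is a solution $g\ne0$. None of these spaces depends on the last $b+1$ columns of $\Gamma$, which we call $v_1,\dots,v_{b+1}$. We fix the other parameters and $g$, and let these columns vary.

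Let $\zeta$ be a state that is zero outside the last $b+1$ entries. For $s\in\mathcal S$ we have $D_{s+\zeta}(\alpha)=D_s(\alpha+\Gamma\zeta)$, so $r_{s+\zeta}(\alpha)$ is a positive constant times $a^\zeta r_s(\alpha+\Gamma\zeta)$. The elements of $A$ are homogeneous of degree $m$ in $r$. It follows that
\[
a^y\,a^{m\zeta}\,g(\alpha+\Gamma\zeta),\qquad y\in\Y_I,
\]
are polynomials of degree $m$ in $r(\alpha)$. It remains to find, for each $\alpha^\circ$, a $\zeta$ with $g(\alpha^\circ+\Gamma\zeta)\ne0$.

Let $X_0\subset\R^n$ be the zero set of $g$, and let $X_l=X_{l-1}\cap(X_{l-1}-v_l)$. The points $\alpha^\circ$ for which no $\zeta$ works form $X_{b+1}$. The set $X_l$ is a copy of the fiber over $v_l$ of the difference map $X_{l-1}\times X_{l-1}\to\R^n$. For almost every $v_l$, therefore, $\dim X_l\le2\dim X_{l-1}-n$. Since $\dim X_0\le n-1$, this gives $\dim X_l\le n-2^l$. As $2^{b+1}>n$, the set $X_{b+1}$ is empty for almost all $(v_1,\dots,v_{b+1})$. The property in the lemma defines a semialgebraic set of parameters, so Fubini's theorem completes the proof.
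\end{proof}

Whenever $u$ is positive, $\diag(r)K$ is a positive matrix with $\diag(r)Ku=u$. By the Perron-Frobenius theorem, its spectral radius is one, and
\begin{equation}\label{eq:PF}
\text{the null space of }\ \mathrm{Id}-\diag(r)K\ \text{ is spanned by }u .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
Let $\theta$ be as in Lemma \ref{lem:local}, and take $\alpha^\circ$ in the support of $\alpha$. Given $i\ne j$, split the members into sets $I\ni i$ and $I^c\ni j$, each of size at most $\lceil n/2\rceil$. Write $y=y_I+y_{I^c}$ accordingly. Using the true $\rho$, define polynomials of degree $2m$ by
\[
w_y(r)=\exp\Big(\sum_{h<l}\rho_{hl}y_hy_l\Big)\,w^I_{y_I}(r)\,w^{I^c}_{y_{I^c}}(r),\qquad y\in\Y .
\]
They satisfy
\begin{equation}\label{eq:wodds}
w_0\,w_{e_i+e_j}=\exp(\rho_{ij})\,w_{e_i}w_{e_j}\qquad\text{identically in }r .
\end{equation}
Evaluated at $\rho$, the vector $w=(w_y)$ equals $w_0^Iw_0^{I^c}u$, and it is nonzero near $\alpha^\circ$. Hence
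\[
E\big\|(\mathrm{Id}-\diag(r)K)\,w(r)\big\|^2=0,\qquad E\|w(r)\|^2>0 .
\]
Both are expectations of polynomials in $r$ of degree at most $4m+2\le T-1$. By Lemma \ref{lem:data}, they take the same values under any observationally equivalent $(\tilde\theta,\tilde F)$. By (\ref{eq:PF}), there is then an $\alpha$ at which, under $\tilde\theta$, the vector $w(r)$ is a nonzero multiple of $u$. Comparing (\ref{eq:wodds}) with (\ref{eq:odds}) at $\tilde\rho$ gives $\tilde\rho_{ij}=\rho_{ij}$.
\end{proof}

\section{Dynamic Schmidt-Strauss Models with Group Specific Interactions}\label{sec:het}

A researcher who is interested in one pair of members might prefer to assume nothing about the other interactions. Suppose then that the transition probabilities are still $K_{sy}u_y/D_s$, but replace (\ref{eq:u}) by
\begin{equation}\label{eq:sat}
u_0=1,\qquad u_{e_1+e_2}=\exp(\rho_{12})\,u_{e_1}u_{e_2},\qquad u_y=\exp(\alpha_y)\ \text{ for all other }y .
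\end{equation}
This is the saturated log-linear model in which every contemporaneous coefficient other than $\rho_{12}$ is a fixed effect. Formula (\ref{eq:gamma}) and Lemmas \ref{lem:data}--\ref{lem:poles} continue to hold.

\begin{theorem}\label{thm:sat}
Consider model (\ref{eq:sat}) with $n\ge2$. If $T\ge2^n$, then $(\Gamma,\rho_{12})$ is identified for every parameter value and every $F$. If $T<2^n$, then for almost every $(\Gamma,\rho_{12})$, the parameter $\rho_{12}$ is not identified under any $F$ for which $\alpha$ has a density.
\end{theorem}

\begin{proof}
Let $N=2^n$, and suppose first that $T\ge N$. Let $w(r)$ be the column of the adjugate of $\mathrm{Id}-\diag(r)K$ that corresponds to the state $0$. Its entries are polynomials of degree at most $N-1$. By (\ref{eq:PF}), $w=w_0u$. Moreover, $w_0=\det(\mathrm{Id}-X)$ for a proper principal submatrix $X$ of $\diag(r)K$. Such a submatrix has spectral radius below one, so $w_0>0$. Therefore
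\begin{equation}\label{eq:ratio}
\exp(\rho_{12})=\frac{E[u_0\,w_{e_1+e_2}/D_{y_0}]}{E[u_{e_1}w_{e_2}/D_{y_0}]},
\end{equation}
and the data determine both expectations by Lemma \ref{lem:data}.

For $T<N$, we verify the condition of Lemma \ref{lem:poles} with $m=N-2$. If $\Gamma=cc'$ with $c_i=2^i$, then $K_{sy}=\exp((c's)(c'y))$, and every square submatrix of $K$ is a nonsingular generalized Vandermonde matrix. All minors of $K$ are thus nonzero for almost every $\Gamma$. For such $\Gamma$, any $N$ of the $2N$ linear forms $u_y$ and $D_s$ are linearly independent.

Let $|S|\le N-2$ and $U_S=\{u\in\mathbb C^N:D_s=0\text{ for }s\in S\}$. The remaining $2N-|S|$ forms are pairwise independent on $U_S$, and hence on a generic two dimensional subspace of it. Choose finitely many such planes that together span $U_S$. On each plane, $u_0u_{e_1+e_2}/(u_{e_1}u_{e_2})$ defines a rational function of degree two on a projective line. For all but finitely many $\rho_{12}$, the form
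\[
Q=u_0u_{e_1+e_2}-\exp(\rho_{12})u_{e_1}u_{e_2}
\]
therefore has two simple zeros on that line, and none of the remaining forms vanishes at them. Scale these zeros so that $u_0=1$. They then have the form (\ref{eq:sat}) with complex $\alpha$.

At such a zero, the differential $dQ$ is nonzero on $U_S$ and annihilates the vector $u$, which $du_0$ does not. Thus $dQ$, $du_0$ and the $dD_s$ with $s\in S$ are linearly independent, and the zero is an $S$-point. These points span each of the planes, and so they span $U_S$. A linear form that vanishes on them is consequently a combination of $\{D_s:s\in S\}$. Lemmas \ref{lem:poles} and \ref{lem:nonid} complete the proof.
\end{proof}

Model (\ref{eq:model}) is a special case of (\ref{eq:sat}) for each pair of members. Formula (\ref{eq:ratio}) therefore identifies all its parameters with $2^n$ periods, for every $n$, $\theta$ and $F$. For couples the two models coincide and $n+2=2^n=4$, in agreement with the numerical counts of \citet{HHKW}. The difference between the linear and the exponential threshold can only be seen in larger groups.

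\section{Conclusion}\label{sec:conc}

In the dynamic Schmidt-Strauss model with fixed effects, three periods identify state dependence in a group of any size. Simultaneity takes about one period per member. We have located the threshold for generic identification at $n+O(\log n)$, and we have shown that a length of order $n$ suffices under every distribution of the fixed effects. Treating all but one of the interactions as fixed effects raises the threshold to exactly $2^n$.

Some questions remain. We have not shown that the logarithmic term in Theorem \ref{thm:main}(b) is necessary, or that the factors two and four in parts (c) and (d) are best possible. The theorem concerns almost every parameter value in the model without covariates, so covariates or restrictions on $\Gamma$ may lower the threshold. At $\Gamma=0$, for example, (\ref{eq:odds}) and (\ref{eq:path}) identify $\rho$ with two periods. Finally, the estimator in part (c) establishes a rate for fixed $n$, but its matrices are far too large for practical use.

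\section*{Appendix: Proof of Lemma \ref{lem:key}}

The monomials have $n$ factors from a large set of states $\mathcal J$ and $k$ factors from a much smaller set. At $\rho=0$, the denominators of the first $n$ factors have $n!$ common zeros. The other $k$ factors are chosen so that they can interpolate arbitrary values at those points.

\subsection*{The States}

Let $\nu=\lceil\log_2k\rceil$, $q=\lceil n/k\rceil$ and $h=b+\nu+p+1$, so that $n_0=1+\nu+qb+h$. Divide the first $n_0$ entries of a state into one flag entry, $\nu$ label entries, $q$ blocks of $b$ entries, and $h$ padding entries. Write $\mathrm{flag}(s)$, $\mathrm{lab}(s)$ and $\mathrm{blk}_\beta(s)$, $\beta=1,\dots,q$, for the integers with the corresponding binary digits. These are linear functions of $s$.

Among the states whose last $n-n_0$ entries are zero, let $\mathcal J$ consist of those with flag and label equal to zero. For $t=0,\dots,k-1$, let $\mathcal Z_t$ consist of those with flag one, label $t$ and zero padding. Let $\mathcal S$ be the union of these disjoint sets. With $J=|\mathcal J|$ and $L=\sum_t|\mathcal Z_t|$,
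\[
L=k2^{qb}\ge kq2^b\ge n^2,\qquad J=2^{qb+h}\ge2^{p+1}nL .
\]
Put $d=J(J-1)\cdots(J-n+1)$. Clearly $2n^2\le d\le|\mathcal S|^n$. Since $L+n+1\le1.1L$ and $J-n+1\ge0.99J$,
\[
\frac{\bar d}{d}\le\Big(1+\frac{L+n+1}{J-n+1}\Big)^n\le\exp(0.6\cdot2^{-p})<1+2^{-p}.
\]
This proves (i).

For $S\subset\mathcal J$ with $|S|=n$ and $Z=(z_0,\dots,z_{k-1})\in\prod_t\mathcal Z_t$, define
\[
f_{S,Z}=\prod_{s\in S}r_s\ \prod_{t=0}^{k-1}r_{z_t}.
\]
For (ii), it is enough to find one parameter value at which these functions span at least $d$ dimensions. We then take $f_1,\dots,f_d$ to be independent at that value, and they are independent at almost every value.

\subsection*{Reduction to an Interpolation Problem}

Take $\rho=0$ and $\Gamma=\epsilon C$ with $\epsilon>0$. Suppose that, for each row $c_i'$ of $C$, the numbers $c_i's$ with $s\in\mathcal S$ are distinct. Then
\[
r_s=\prod_{i=1}^n\frac{a_i^{s_i}}{1+\exp(\epsilon c_i's)\,a_i}.
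\]
Each $f_{S,Z}$ is a product over $i$ of rational functions of $a_i$. The $i$th of these has simple poles, located exactly at the points $-\exp(-\epsilon c_i's)$ with $s$ in $S$ or $Z$.

There are $d$ injective maps $\iota:\{1,\dots,n\}\to\mathcal J$. To each we attach the point $a^\iota$ with $a_i^\iota=-\exp(-\epsilon c_i'\iota(i))$, and the linear functional that takes the residue at $a^\iota$ in all $n$ variables. This functional is zero on $f_{S,Z}$ unless the image of $\iota$ is $S$. In that case it equals $\prod_tr_{z_t}(a^\iota)$ times a nonzero number that does not depend on $Z$. The matrix of residues is thus block diagonal, with one block for each $S$. It has rank $d$ if, for every $S$, the matrix $\big(\prod_tr_{z_t}(a^\iota)\big)_{\iota,Z}$ has rank $n!$, where $\iota$ runs over the bijections onto $S$.

As $\epsilon\to0$, this matrix times $\epsilon^{nk}$ converges, up to the signs of its columns, to
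\[
\Phi_S(C)=\bigg(\prod_{t=0}^{k-1}\prod_{i=1}^n\frac1{c_i'\iota(i)-c_i'z_t}\bigg)_{\iota,Z}.
\]
There are finitely many $S$. It therefore suffices to show that, for each fixed $S$, the matrix $\Phi_S(C)$ has rank $n!$ for almost every $C$.

\subsection*{Solution of the Interpolation Problem}

Let $\chi_i(x)=\prod_{s\in S}(x-c_i's)$, and let $\mathcal R$ be the ring of real polynomials in $x_1,\dots,x_n$ modulo $\chi_1(x_1),\dots,\chi_n(x_n)$. The monomials of degree below $n$ in each variable form a basis of $\mathcal R$ for every $C$, even if the $\chi_i$ have repeated roots. Provided that $\chi_i(c_i'z)\ne0$ for all $i$ and all $z\in\bigcup_t\mathcal Z_t$, the ring contains the elements
\[
\varphi_Z=\prod_{t=0}^{k-1}\prod_{i=1}^n(x_i-c_i'z_t)^{-1}.
\]
Their coordinates in this basis are rational functions of $C$, defined wherever the proviso holds. If the $\varphi_Z$ span $\mathcal R$ for one such $C$, they therefore span it for almost every $C$. When each $\chi_i$ has distinct roots, evaluation at the $n!$ distinct points $(c_i'\iota(i))_{i\le n}$ maps $\mathcal R$ onto $\R^{n!}$, and it maps the $\varphi_Z$ to the columns of $\Phi_S(C)$. So it only remains to exhibit one $C$ for which the $\varphi_Z$ span $\mathcal R$.

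Since $kq\ge n$, we can give each member $i$ a different pair $(t(i),\beta(i))\in\{0,\dots,k-1\}\times\{1,\dots,q\}$. For a positive integer $\tau$, define $C$ by
\[
c_i's=\mathrm{blk}_{\beta(i)}(s)+\tfrac12\,\mathrm{flag}(s)+\tau\big(\mathrm{lab}(s)-t(i)\,\mathrm{flag}(s)\big).
\]
For $s\in\mathcal J$ this is an integer that does not depend on $\tau$, so $\mathcal R$ does not depend on $\tau$. For $z\in\mathcal Z_t$ it equals $\mathrm{blk}_{\beta(i)}(z)+\frac12+\tau(t-t(i))$. This is not an integer, so the proviso holds.

If $t\ne t(i)$, then $\tau(t(i)-t)(x_i-c_i'z_t)^{-1}\to1$ in $\mathcal R$ as $\tau\to\infty$. Hence nonzero multiples of the $\varphi_Z$ converge to
\begin{equation}\label{eq:limit}
\prod_{i=1}^n\Big(x_i-\mathrm{blk}_{\beta(i)}(z_{t(i)})-\tfrac12\Big)^{-1}.
\end{equation}
The pairs $(t(i),\beta(i))$ are distinct. As $Z$ varies, the $n$ integers $\mathrm{blk}_{\beta(i)}(z_{t(i)})$ therefore range independently over $\{0,\dots,2^b-1\}$, which contains $\{0,\dots,n-1\}$.

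For each $i$, the elements $(x_i-l-\frac12)^{-1}$, $l=0,\dots,n-1$, are linearly independent modulo $\chi_i$. Indeed, clearing denominators in a linear relation gives a polynomial of degree below $n$ that is divisible by $\chi_i$. It is thus zero, and evaluating it at $l+\frac12$ shows that each coefficient is zero. These elements form a basis modulo $\chi_i$, so the products (\ref{eq:limit}) contain a basis of $\mathcal R$. Spanning is an open condition, and the $\varphi_Z$ therefore span $\mathcal R$ for all large $\tau$. This proves (ii). \hfill$\square$

\end{document}
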